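# ARBITRARILY STRONG CONFOUNDERS IN LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a confounded linear contextual bandit, the reward is a bilinear treatment effect plus a baseline that depends only on the context. Existing regret bounds, including that of INF-TS (Anonymous, 2026), grow with the strength of this baseline. We determine when the strength is irrelevant. Suppose that the baseline lies in a known class closed under scaling, and that contexts do not react to the learner. If the class is *porous*, a combinatorial condition introduced here, then $\tilde O(\sqrt{dT\log N})$ regret is attainable uniformly over all strengths, where $d$ is the feature dimension, $N$ the number of actions and $T$ the horizon. Otherwise every policy has worst-case regret at least $T/8$. Porous classes include all classes of finite pseudo-dimension, and also classes whose members cannot be predicted from any amount of data. If contexts may react to past actions, strength matters even for a linear baseline: strength $\alpha$ costs an additive $\Theta(\log\alpha/\log\log\alpha)$.

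## 1 INTRODUCTION

On a recommendation platform, differences between users can be far larger than the effect of any recommendation. Semiparametric bandits model this by adding an action-independent confounder to a linear reward (Greenewald et al., 2017; Krishnamurthy et al., 2018). Randomizing and centering the action removes the resulting bias, but the confounder remains in the noise.

Anonymous (2026) studies *dominant* confounders that are fixed functions $\phi$ of the context. Their algorithm, INF-TS, subtracts from each reward a prediction fitted to earlier rounds. In their experiments, its advantage over competing methods widens as the confounder is scaled up. Its regret guarantee nevertheless grows linearly with a bound $M$ on the mean reward. This suggests a question: *if the shape of the confounder is known but its strength is unlimited, when can the treatment effect still be learned?*

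One might expect the answer to be "when $\phi$ can be learned". But suppose that each new user has baseline $+\alpha$ or $-\alpha$, with no pattern. No prediction helps. Yet for large $\alpha$ the reward itself reveals the baseline, whichever action was played, and the baseline can then be subtracted. What matters here is the empty space between the possible baselines. We show that such gaps decide the question in general.

**Our contributions.** In Sections 3.1 and 3.2 we propose hindsight residual elimination (HIRE). It measures each reward relative to nearby values that the confounder avoids, and recomputes these reference values as later contexts arrive.

In Sections 3.3 and 3.4 we prove the main result, a dichotomy for classes closed under scaling (Theorem 3.5). For a porous class, HIRE has regret $\tilde O(\sqrt{dT\log N})$, the rate of the unconfounded problem, with no dependence on $M$. For every other class the minimax regret is linear, even with i.i.d. contexts. The same bounds determine the regret of every convex class at finite strength, up to a factor $\tilde O(d)$.

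In Section 4 we show that the assumption on the contexts cannot be dropped, and we find the price of a linear confounder without it.

## 2 PRELIMINARIES

Let $T,N\ge2$. At time $t\in[T]$ the learner sees a context $x_t\in\mathcal X\subset\mathbb R^{d_x}$ and a set $\mathcal A_t\subset\mathbb R^{d_a}$ of at most $N$ actions. It chooses $a_t\in\mathcal A_t$ and receives

$$r_t=x_t^\top\Theta a_t+\phi(x_t)+\varepsilon_t. \tag{1}$$

The unknown confounder $\phi$ belongs to a known nonempty class $\Phi$ of real functions on $\mathcal X$. Write $d=d_xd_a$ and $\theta=\mathrm{vec}(\Theta)$, so that $x^\top\Theta a=\theta^\top(a\otimes x)$.

**Assumption 2.1** (Exogenous contexts). The sequence $(x_t,\mathcal A_t)_{t\le T}$ is arbitrary but fixed before the interaction. It is revealed one round at a time.

By conditioning, our upper bounds also cover sequences drawn independently of the noise and of the learner's randomness.

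**Assumption 2.2** (Bounded treatment effect). Contexts, actions and $\theta$ have Euclidean norm at most $1$. The noise terms are i.i.d., centered and $\sigma^2$-sub-Gaussian, with $\sigma>0$ known. The first coordinate of every context is an intercept, equal to $1/2$.

The upper bounds do not use the intercept. No bound is placed on $\phi$. The minimax regret is

$$R_T(\Phi)=\inf_\pi\sup\ \mathbb E[\mathrm{Regret}_T],\qquad \mathrm{Regret}_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}x_t^\top\Theta(a-a_t),$$

where the supremum is over $\phi\in\Phi$ and all environments satisfying both assumptions. We call $\Phi$ a *cone* if $\alpha\Phi=\Phi$ for all $\alpha>0$. A cone specifies a shape and leaves the strength free.

**Definition 2.3** (Porosity). Let $p\ge1$ and $K\ge4$ be integers, and let $h>0$. A *$(p,K,h)$-grid* consists of contexts $\xi_1,\dots,\xi_p$ and real offsets $c_1,\dots,c_p$. The class $\Phi$ *fills* the grid if, for every $v\in[K]^p$, some $f\in\Phi$ satisfies

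$$|f(\xi_i)-c_i-hv_i|\le h\qquad\text{for all }i\in[p].$$

The triple $(p,K,h)$ is *admissible* if $\Phi$ fills no such grid. The class is *$(p,K)$-porous* if $(p,K,h)$ is admissible for every $h>0$, and *porous* if this holds for some $(p,K)$.

**Example 2.4** (Parametric baselines). In a filled grid, $v_i=1$ forces $f(\xi_i)\le c_i+2h$, while $v_i=4$ forces $f(\xi_i)\ge c_i+3h$. The contexts are therefore shattered with margin $h/2$. Hence a class of pseudo-dimension $q$ is $(q+1,4)$-porous. This covers linear baselines, polynomials of fixed degree and ReLU networks of fixed architecture, all with unrestricted coefficients.

**Example 2.5** (Latent segments). Let $\Phi$ consist of all functions $x\mapsto w_{g(x)}^\top x$, where $w_1,\dots,w_k\in\mathbb R^{d_x}$ and $g:\mathcal X\to[k]$ are arbitrary. This cone is porous with $K=10k$ and $p=O(kd_x\log(2k))$; see Appendix D.3. For $k\ge2$ it contains every $\{\pm\alpha\}$-valued function. When the contexts are distinct and the signs are random, any prediction from the past and the current context has mean squared error at least $\alpha^2$ in every round.

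### 2.1 Related works

Krishnamurthy et al. (2018) obtain $\tilde O(d\sqrt T)$ regret against bounded adversarial confounders with their algorithm BOSE. Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$ for a fixed action set. Anonymous (2026) proves $\tilde O(d\sqrt{T\log N})$ for model (1). All three guarantees deteriorate as the confounder is scaled up. Lin et al. (2026) study when residualization reduces the variance of action centering. For a linear baseline and a fixed design, removing the baseline exactly by projection is classical. We know of no earlier characterization of the classes for which strength is irrelevant.

In offline experiments, Rosenbaum (2002) adjusts for covariates using the whole sample, and Athey et al. (2023) gain efficiency from nonlinear functions of the outcome. Mou et al. (2022) derive off-policy lower bounds from the fat-shattering dimension.

Several of our tools are borrowed. The elimination levels come from Auer (2002) and Chu et al. (2011), and the sample weights from He et al. (2022) and Zhao et al. (2023). Randomizing between two actions appears in Krishnamurthy et al. (2018) and Kirschner & Krause (2021). Counting shattered sets as a potential is due to Alon et al. (2021); see also Hanneke et al. (2024). Ruling out one label among $K$ is a form of list prediction (Moran et al., 2023). The word "porous" comes from geometric measure theory.

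## 3 LEARNING UNDER ARBITRARILY STRONG CONFOUNDING

### 3.1 Residualization in hindsight

Set $B=1+\sigma\sqrt{2\log(2T^2)}$. With high probability, every reward is within $B$ of its baseline. Let $W=2BT^2$, and draw $U$ uniformly from $[0,W)$ once, before the first round. The intervals $[U+jW,U+(j+1)W)$, $j\in\mathbb Z$, are called *windows*. With high probability, the window containing a reward does not depend on the action. It is therefore safe to use the windows of later rewards when processing an earlier one.

Fix an admissible triple $(p,K,h)$ with $h\ge8B$, and data $(x_i,r_i)_{i\le n}$ in time order, with $n\le T$. Partition $h\mathbb Z$ into *blocks* $\{h(jK+1),\dots,h(jK+K)\}$, $j\in\mathbb Z$. A block is *near* $i$ if one of its points is within $h$ of the window containing $r_i$. At most $W/h+3\le T^2$ blocks are near $i$.

A *box* is a set $S\subseteq[n]$ together with a block $\mathfrak b_j$ near $j$ for each $j\in S$. A subclass $\Psi\subseteq\Phi$ *fills* the box if, for every $(y_j)\in\prod_{j\in S}\mathfrak b_j$, some $f\in\Psi$ has $|f(x_j)-y_j|\le h$ for all $j\in S$. The empty box is filled exactly when $\Psi\neq\emptyset$. Let $P_i(\Psi)$ be the number of boxes with $S\subseteq\{i,\dots,n\}$ that $\Psi$ fills.

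Start with $\Psi_1=\Phi$, and do the following for $i=1,\dots,n$.

1. Write $\Psi_i[y]=\{f\in\Psi_i:|f(x_i)-y|\le h\}$. Choose one point of each block as a *hole*. In a block near $i$, choose the smallest minimizer of $y\mapsto P_{i+1}(\Psi_i[y])$. In any other block, choose its smallest point.
2. Define a continuous sawtooth function $\psi_i$. For consecutive holes $y<y'$, put $\psi_i(r)=r-(y+y')/2$ on $[y+h/4,\,y'-h/4]$. Interpolate linearly on the remaining intervals.
3. Call $i$ a *hit* if $|r_i-y|<h/2$ for some hole $y$. In that case set $\Psi_{i+1}=\Psi_i[y]$. Otherwise set $\Psi_{i+1}=\Psi_i$.

The *hindsight residual* of round $i$ is $\psi_i(r_i)$. Consecutive holes are between $h$ and $(2K-1)h$ apart, so

$$|\psi_i|\le Kh,\qquad |\psi_i'-1|\le4K\ \text{ almost everywhere}. \tag{2}$$

The function $\psi_i$ depends only on the $n$ contexts, the $n$ windows and the earlier rewards $r_1,\dots,r_{i-1}$. Away from the holes it has slope one, so it preserves the treatment effect. The next lemma shows that rewards rarely land near a hole.

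**Lemma 3.1.** *If some $\phi\in\Phi$ satisfies $|r_i-\phi(x_i)|\le B$ for all $i\le n$, then there are at most $4Kp\log T$ hits.*

### 3.2 Hindsight residual elimination

HIRE uses $L$ levels, where $0\le L\le T$. Level $\ell$ has an admissible triple $(p_\ell,K_\ell,h_\ell)$ with $h_\ell\ge8B$. Put

$$\gamma_\ell=2^{-\ell},\qquad \Lambda=\log(2N^2T^3),\qquad \kappa_\ell^{-2}=128K_\ell^2\Big(\frac{h_\ell^2\Lambda}{\gamma_\ell^2}+p_\ell\log T\Big). \tag{3}$$

Ties are broken by a fixed rule.

**Algorithm 1** (HIRE). Initialize $V_\ell=I_d$ and $\mathcal I_\ell=\emptyset$ for all $\ell$. In round $t$, set $\mathcal C=\mathcal A_t$ and do the following for $\ell=1,\dots,L$.

1. Choose $a^+,a^-\in\mathcal C$ so that $u_t=\frac12(a^+-a^-)\otimes x_t$ maximizes $\|u_t\|_{V_\ell^{-1}}$.
2. If $\|u_t\|_{V_\ell^{-1}}>\kappa_\ell$, draw a uniform sign $s_t$ and play $a^{s_t}$. Set $\omega_t=\kappa_\ell/\|u_t\|_{V_\ell^{-1}}$, add $\omega_t^2u_tu_t^\top$ to $V_\ell$, add $t$ to $\mathcal I_\ell$, and end the round.
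3. Otherwise, compute afresh the hindsight residuals of $(x_i,r_i)_{i\in\mathcal I_\ell}$, using $(p_\ell,K_\ell,h_\ell)$. Set
$$\hat\theta=V_\ell^{-1}\sum_{i\in\mathcal I_\ell}\omega_i^2u_i\,s_i\psi_i(r_i). \tag{4}$$
Remove from $\mathcal C$ every $a$ with $\max_{b\in\mathcal C}\hat\theta^\top((b-a)\otimes x_t)>\gamma_\ell$.

If the round passes all levels, play the first action in $\mathcal C$.

**Comparison to INF-TS.** INF-TS subtracts a number fixed before the reward is seen, and never revises it. In (4), the amount subtracted depends on the reward itself and is revised later. The first change handles Example 2.5. The second confines the count $P_i$ to the observed windows, which is why $M$ does not appear even inside a logarithm.

### 3.3 Regret upper bound of HIRE

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. For every $\phi\in\Phi$, HIRE satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le6+2^{1-L}T+2048\,d\log T\sum_{\ell=1}^LK_\ell^2\Big(\frac{h_\ell^2\Lambda}{\gamma_\ell}+\gamma_\ell p_\ell\log T\Big).$$

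**Corollary 3.3.** *If $\Phi$ is $(p,K)$-porous, then for a universal constant $C$,*

$$R_T(\Phi)\le C\Big(KB\sqrt{dT\log(NT)\log T}+dK^2p\log^2T\Big).$$

The proofs are in Appendix C. For a class of pseudo-dimension $q$, the bound is $\tilde O(\sqrt{dT\log N}+dq)$. The complexity of the confounder is absent from the leading term, and its strength is absent altogether. Up to logarithms, the leading term matches the lower bound that Anonymous (2026, Theorem 3.4) proves with $\phi\equiv0$, in the range $N\le2^{d_a}$ of that construction.

### 3.4 A regret lower bound and the dichotomy

A class that fills a fine, wide grid can imitate independent noise of large variance.

**Theorem 3.4** (Lower bound). *Every class satisfies $R_T(\Phi)\ge\frac14\min\{T,\sigma\sqrt T\}$. If $\Phi$ fills an $(n,K,h)$-grid with $n\le T$ and $h\le\sigma/(3\sqrt n)$, then*

$$R_T(\Phi)\ge\frac18\min\Big\{n,\ \frac{(K-1)h\sqrt n}{4\pi}\Big\}.$$

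Together with Corollary 3.3, this answers the question of Section 1.

**Theorem 3.5** (Dichotomy). *Let $\Phi$ be a cone.*

1. *If $\Phi$ is porous, then $R_T(\Phi)=\Omega(\sqrt T)$ and $R_T(\Phi)=\tilde O(\sqrt{dT\log N})$, with constants depending only on $\sigma$ and the porosity parameters.*
2. *If $\Phi$ is not porous, then $R_T(\Phi)\ge T/8$ for every $T$. A lower bound of $T/16$ holds even when the contexts are i.i.d. from a known distribution, which may depend on $T$.*

In particular, no cone has an intermediate rate such as $T^{2/3}$.

The same tools apply at finite strength. Let $\mathrm{fat}(g)$ be the supremum of all $n$ for which there are contexts $\xi_1,\dots,\xi_n$ and offsets $c_1,\dots,c_n$ such that every $s\in\{\pm1\}^n$ admits $f\in\Phi$ with $s_i(f(\xi_i)-c_i)\ge g$ for all $i$. Define

$$n_g=\min\{T,\mathrm{fat}(g)\},\qquad \rho=\sup_{g>0}\ \min\{n_g,\ g\sqrt{n_g}\}.$$

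**Corollary 3.6.** *If $\Phi$ is convex, then $R_T(\Phi)=\Omega(\sqrt T+\rho)$ and $R_T(\Phi)=\tilde O(d(\sqrt T+\rho))$.*

For example, take the nondecreasing $[0,\alpha]$-valued functions of a covariate that ranges over an interval. Here $\mathrm{fat}(g)=\lfloor\alpha/(2g)\rfloor$, so in fixed dimension the minimax regret is $\tilde\Theta(\sqrt T+\min\{T,\alpha^{2/3}\})$. The proofs for this subsection are in Appendix D.

## 4 REACTIVE CONTEXTS

HIRE uses later contexts to process earlier rewards. This is unsafe if later contexts carry information about earlier actions. We show that the difficulty affects every policy, even for the linear confounder used in the experiments of Anonymous (2026).

Let $\mathcal X$ contain all contexts allowed by Assumption 2.2, and let $\phi(x)=w^\top x$ with $\|w\|_2\le\alpha$. Let $R_T^{\mathrm{re}}(\alpha)$ be the minimax regret when $(x_t,\mathcal A_t)$ may depend on the history.

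**Theorem 4.1.** *Fix $d_x\ge3$, $d_a$ and $\sigma$, and put $Q=\log\alpha/\log\log\alpha$. There are constants $C$ and $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $T\ge2$,*

$$\tfrac18\min\{T,\lfloor(d_x-2)Q\rfloor\}\ \le\ R_T^{\mathrm{re}}(\alpha)\ \le\ C\sqrt T\log^{3/2}T+9d_xQ.$$

*In the lower bound, each context is a deterministic function of the past actions.*

The cone of linear confounders therefore has regret $\tilde\Theta(\sqrt T)$ with exogenous contexts and $\Theta(T)$ with reactive ones. The proof is in Appendix E. Its context sequence is related to the adaptive construction with which Chen et al. (2026, Theorem 7) rule out scale-invariant self-normalized bounds in dimension two.

## A NOTATION

We write $[n]=\{1,\dots,n\}$ and $\|u\|_A=\sqrt{u^\top Au}$. Logarithms are natural, and $e_1$ is the first basis vector. The notation $\tilde O$ hides powers of $\log T$, and in Corollary 3.6 also a factor $\log N$. Hidden constants may depend on $\sigma$. The *gap* of an action is its regret in the current round. For probability laws $P$ and $P'$, $\mathrm{TV}(P,P')$ is their total variation distance and $\mathrm{aff}(P,P')=\int\sqrt{dP\,dP'}$ is their affinity.

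## B CONCLUSION

With exogenous contexts, a confounder of unlimited strength either leaves the $\sqrt T$ rate intact or prevents learning, and porosity decides which. The result is statistical: computing the counts $P_i$ is not efficient in general. We have not shown that the dependence on $K$ and $p$ in Corollary 3.3 is optimal. A characterization of general classes under reactive contexts also remains open.

## C DEFERRED PROOFS OF THE REGRET UPPER BOUND

### C.1 Bounding the number of hits

*Proof of Lemma 3.1.* A class that fills a box also fills its sub-boxes, and a box with $|S|=p$ is a $(p,K,h)$-grid. By admissibility, $\Phi$ fills only boxes with $|S|<p$. Hence

$$P_1(\Phi)\le\sum_{j<p}\binom njT^{2j}\le(1+T^3)^{p-1}\le T^{4p}.$$

Fix $i$ and a block $\mathfrak b$ near $i$. Among the boxes with $S\subseteq\{i+1,\dots,n\}$, let $m$ be the number filled by at least one of the $K$ classes $\Psi_i[y]$, $y\in\mathfrak b$. Let $m'$ be the number filled by all of them.

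The class $\Psi_i$ fills each of the $m$ boxes. It also fills each of the $m'$ boxes after the index $i$ is adjoined with block $\mathfrak b$. Thus $P_i(\Psi_i)\ge m+m'$, and

$$\sum_{y\in\mathfrak b}P_{i+1}(\Psi_i[y])\le(K-1)m+m'\le(K-1)P_i(\Psi_i).$$

The hole $y$ of $\mathfrak b$ therefore satisfies $P_{i+1}(\Psi_i[y])\le(1-1/K)P_i(\Psi_i)$.

A hole that causes a hit at $i$ lies in a block near $i$. So each hit multiplies the potential $P_i(\Psi_i)$ by at most $1-1/K$, and the other steps do not increase it. At a hit, $|\phi(x_i)-y|\le B+h/2\le h$, so $\phi$ is never removed. The final potential is thus $P_{n+1}(\Psi_{n+1})=1$, and the number of hits is at most $K\log P_1(\Phi)\le4Kp\log T$. □

### C.2 The good events

Let $\mathcal E_1$ be the event that, for every $t$, we have $|\varepsilon_t|\le B-1$ and the interval $[\phi(x_t)-B,\phi(x_t)+B]$ lies in a single window. For each $t$, each of the two conditions fails with probability at most $T^{-2}$. Hence $\mathbb P(\mathcal E_1)\ge1-2/T$. On $\mathcal E_1$, whatever action is played, $r_t$ is within $B$ of $\phi(x_t)$ and lies in the same window.

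Draw in advance an independent sign for each pair of round and level. Let $\mathcal G_\ell$ be generated by $U$, all the noise terms, and the signs of levels below $\ell$. Then $\mathcal E_1\in\mathcal G_\ell$.

The levels below $\ell$ read only rewards from $\mathcal I_1\cup\dots\cup\mathcal I_{\ell-1}$, and the test in step 2 reads no rewards. By induction on time, the following are therefore $\mathcal G_\ell$-measurable: the rounds that reach level $\ell$, their candidate sets on arrival, the set $\mathcal I_\ell$, and the pairs $a^\pm$ and weights of its rounds.

Fix $\ell$ and $t$, and drop the subscript $\ell$ from $p,K,h,\gamma,\kappa$. Let $\mathcal I$ and $V$ be the values of $\mathcal I_\ell$ and $V_\ell$ at the start of round $t$, and let $\psi_i$ be computed from the rounds in $\mathcal I$. For $i\in\mathcal I$, write

$$r_i=\bar r_i+s_i\Delta_i,\qquad \Delta_i=\theta^\top u_i,$$

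where $\bar r_i$ is the average of the two possible rewards, noise included. Both $\bar r_i$ and $\Delta_i$ are $\mathcal G_\ell$-measurable. Checking the two values of $s_i$ gives

$$s_i\psi_i(r_i)=\Delta_i+b_i+s_i\eta_i, \tag{5}$$

where

$$b_i=\frac{\psi_i(\bar r_i+\Delta_i)-\psi_i(\bar r_i-\Delta_i)}2-\Delta_i,\qquad \eta_i=\frac{\psi_i(\bar r_i+\Delta_i)+\psi_i(\bar r_i-\Delta_i)}2.$$

By (2), $|\eta_i|\le Kh$ and $|b_i|\le4K|\Delta_i|$. The two possible rewards differ by at most $2\le h/4$. If $i$ is not a hit, the segment between them therefore stays at distance at least $h/4$ from every hole, and $b_i=0$.

For $a,a'\in\mathcal A_t$, let $u=\frac12(a-a')\otimes x_t$ and $\beta_i=\omega_i^2u^\top V^{-1}u_i$. Condition on $\mathcal G_\ell$, on the event $\mathcal E_1$. The contexts, the windows and the $\beta_i$ are then fixed, while the $s_i$, $i\in\mathcal I$, remain independent uniform signs. Each $\psi_i$, and hence each $\eta_i$, depends only on the signs preceding $s_i$. By Lemma F.1,

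$$\Big|\sum_{i\in\mathcal I}\beta_i\eta_is_i\Big|\le Kh\|\beta\|_2\sqrt{2\Lambda} \tag{6}$$

except with conditional probability $2e^{-\Lambda}$. Let $\mathcal E_2$ be the event that (6) holds for all $\ell,t,a,a'$. There are at most $T^2N^2$ choices, so $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-3/T$.

### C.3 The surviving actions

**Lemma C.1.** *On $\mathcal E_1\cap\mathcal E_2$, whenever a round reaches level $\ell\le L+1$, its candidate set contains an optimal action, and every candidate has gap at most $4\gamma_\ell$. Here reaching level $L+1$ means passing all levels.*

*Proof.* The claim holds for $\ell=1$ because all gaps are at most $2$. Assume it for level $\ell$ in all rounds. Then $|\Delta_i|\le2\gamma$, and so $|b_i|\le8K\gamma$, for $i\in\mathcal I$.

Suppose that round $t$ performs step 3 at this level. Let $u$ come from two of its candidates, so that $\|u\|_{V^{-1}}\le\kappa$. By (4) and (5),

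$$u^\top(\hat\theta-\theta)=-u^\top V^{-1}\theta+\sum_i\beta_i\eta_is_i+\sum_i\beta_ib_i.$$

The first term has magnitude at most $\kappa$, since $V\succeq I_d$. Because $\omega_i\le1$,

$$\|\beta\|_2^2\le u^\top V^{-1}(V-I_d)V^{-1}u\le\kappa^2.$$

Because $V_\ell$ only grows, $\omega_i\|u_i\|_{V^{-1}}\le\kappa$, and hence $|\beta_i|\le\kappa^2$. Now (6), Lemma 3.1 and (3) give

$$|u^\top(\hat\theta-\theta)|\le2\kappa Kh\sqrt{2\Lambda}+\kappa^2\cdot8K\gamma\cdot4Kp\log T\le\frac\gamma4+\frac\gamma4.$$

The difference in treatment effect between any two candidates is thus estimated to within $\gamma$. An optimal candidate survives, and every survivor has gap at most $2\gamma_\ell=4\gamma_{\ell+1}$. □

### C.4 Putting everything together

*Proof of Theorem 3.2.* Each update multiplies $\det V_\ell$ by exactly $1+\kappa_\ell^2$, and $\det V_\ell\le(1+T)^d\le T^{2d}$. Since $\kappa_\ell\le1$, we have $\log(1+\kappa_\ell^2)\ge\kappa_\ell^2/2$. Therefore $|\mathcal I_\ell|\le4d\kappa_\ell^{-2}\log T$.

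On $\mathcal E_1\cap\mathcal E_2$, Lemma C.1 bounds the regret by $\sum_\ell4\gamma_\ell|\mathcal I_\ell|+4\gamma_{L+1}T$. The complement contributes at most $2T\cdot3/T=6$ to the expectation. Substituting (3) completes the proof. □

*Proof of Corollary 3.3.* Use $(p,K,8B)$ at every level, and put $A=dK^2(8B)^2\Lambda\log T$. Let $L$ be the largest nonnegative integer with $4^L\le T/A$, or $0$ if there is none. Then $2^{1-L}T\le4\sqrt{AT}$, $\sum_{\ell\le L}A/\gamma_\ell\le2\sqrt{AT}$ and $\sum_\ell\gamma_\ell\le1$. Apply Theorem 3.2. □

## D DEFERRED PROOFS OF THE LOWER BOUND AND ITS CONSEQUENCES

All our lower bounds use $\mathcal N(0,\sigma^2)$ noise and $\mathcal A_t=\{\pm e_1\}$, so we identify $a_t$ with a sign. In *world* $\zeta\in\{\pm1\}$, let $\Theta=\zeta\gamma e_1e_1^\top$ with $0<\gamma\le1$. The treatment effect is $\zeta\gamma a_t/2$, and playing $a_t\ne\zeta$ costs $\gamma$.

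Suppose that the laws of the first $n$ rounds in the two worlds are within $\delta$ in total variation. In each of these rounds, the two error probabilities sum to at least $1-\delta$. The regret averaged over the worlds is then at least

$$\gamma n(1-\delta)/2. \tag{7}$$

### D.1 Proof of Theorem 3.4

For the first claim, fix any $\phi\in\Phi$ and take $\gamma=\min\{1,\sigma/\sqrt T\}$. The KL divergence between the worlds is $T\gamma^2/(2\sigma^2)\le1/2$. By Lemma F.2, (7) applies with $n=T$ and $\delta=1/2$.

For the second claim, present the contexts of the grid in order. Put $H=(K-1)h/2$ and $\gamma=\min\{1,H/(2\pi\sqrt n)\}$. Let $\bar c$ be the center of $c+h[K]^n$. Draw $Z_1,\dots,Z_n$ independently from the density

$$g(z)=H^{-1}\cos^2\big(\pi z/(2H)\big)\,\mathbf 1\{|z|\le H\},$$

the classical minimizer of Fisher information on an interval. Let $\phi\in\Phi$ be a function that matches, as in Definition 2.3, the grid point nearest to $\bar c+Z$. Then

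$$|\phi(x_t)-\bar c_t-Z_t|\le3h/2\le\sigma/(2\sqrt n).$$

Compare each world with an *ideal* world whose baseline is exactly $\bar c_t+Z_t$. Given $Z$, their KL divergence is at most $1/8$. Their total variation distance is thus at most $1/4$, also after averaging over $Z$.

In the two ideal worlds, the conditional laws of $r_t$ given the past and $a_t$ are translates of the law of $Z_t+\varepsilon_t$, a distance $\gamma$ apart. The function $\sqrt g$ is absolutely continuous, with $\|(\sqrt g)'\|_2^2=\pi^2/(4H^2)$. Therefore

$$\mathrm{aff}\big(g,g(\cdot-\gamma)\big)=1-\tfrac12\big\|\sqrt g-\sqrt{g(\cdot-\gamma)}\big\|_2^2\ge1-\frac{\pi^2\gamma^2}{8H^2}.$$

Adding independent noise cannot decrease affinity. Integrating out the rounds from last to first shows that the two ideal histories have affinity at least $(1-\pi^2\gamma^2/(8H^2))^n$. By Lemma F.2, their total variation distance is at most $\pi\gamma\sqrt n/(2H)\le1/4$.

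By the triangle inequality, (7) applies with $\delta=3/4$. The average regret is at least $\gamma n/8$, as claimed. □

### D.2 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Part 1 follows from Theorem 3.4 and Corollary 3.3. The additive term of the corollary is absorbed when $d\le T$, and for $d>T$ we have $R_T\le2T\le2\sqrt{dT}$.

For part 2, a class that is not porous fills, for every $(p,K)$, a $(p,K,h)$-grid for some $h$. Since $\Phi$ is a cone, it does so for every $h$. Take $p=T$, $h=\sigma/(3\sqrt T)$, and $K$ so large that $(K-1)h\ge4\pi\sqrt T$. Theorem 3.4 gives $R_T(\Phi)\ge T/8$.

For i.i.d. contexts, take $p=T^2$ with the same $K$ and $h$. Draw $Z$ on all $p$ coordinates, and sample each round's index uniformly from $[p]$. The $T$ indices are distinct with probability at least $1/2$. Conditionally on any sequence of distinct indices, the argument of Appendix D.1 applies unchanged. □

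*Proof of Corollary 3.6.* For the lower bound, let $n=n_g\ge1$, and take contexts and offsets $c$ that witness shattering. For any $z\in c+[-g,g]^n$, each closed orthant with vertex $z$ contains the value vector of one of the $2^n$ witnessing functions. No hyperplane strictly separates $z$ from these vectors, so $z$ lies in their convex hull. By convexity, $\Phi$ realizes the whole cube. It therefore fills grids with $(K-1)h=2g$ and arbitrarily small $h$. The two claims of Theorem 3.4 give $R_T(\Phi)=\Omega(\sqrt T+\rho)$.

For the upper bound, put $\bar\rho=\rho+B\sqrt T$. Let $L$ be the largest $\ell\ge1$ with $\gamma_\ell T>4\bar\rho$, or $0$ if there is none. Then $2^{1-L}T\le16\bar\rho$. For $\ell\le L$, set $h_\ell=4\sqrt{\gamma_\ell\bar\rho}$, which is at least $8B$.

We have $n_{h_\ell/2}\le\bar\rho/\gamma_\ell$, since otherwise both terms in the minimum defining $\rho$ would exceed $\bar\rho$ at $g=h_\ell/2$. As $\bar\rho/\gamma_\ell<T$, it follows that

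$$p_\ell:=\mathrm{fat}(h_\ell/2)+1\le2\bar\rho/\gamma_\ell.$$

The triple $(p_\ell,4,h_\ell)$ is admissible by the argument of Example 2.4. Each summand in Theorem 3.2 is then $O(\bar\rho\Lambda)$, and $L=O(\log T)$. The regret is $O(d\bar\rho\Lambda\log^2T)$. □

### D.3 Porosity of latent segments

On $p$ given contexts, the value vectors of the class in Example 2.5 lie in a union of $k^p$ subspaces, each of dimension at most $kd_x$. In one such subspace, consider the vectors within sup-distance $h$ of a grid point. They form a set of diameter at most $(K+1)h$. By the usual volume bound, a maximal $h$-separated subset has at most $(2K+3)^{kd_x}$ points.

Each grid point matched by this subspace is within $2h$ of one of these points, and each of these points is within $2h$ of at most $5^p$ grid points. The class thus matches at most $(5k)^p(2K+3)^{kd_x}$ grid points. For $K=10k$, this is less than $K^p$ once $2^p>(20k+3)^{kd_x}$. □

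## E DEFERRED PROOF FOR REACTIVE CONTEXTS

*Lower bound of Theorem 4.1.* Use the two worlds of Appendix D with $\gamma=1$. Put

$$q=d_x-1,\quad n=\min\{T,\lfloor(q-1)Q\rfloor\},\quad k=n/\sigma^2,\quad \tau^2=\alpha^2/(16q),\quad\lambda=\sigma^2/\tau^2.$$

Let $w=(0,\bar w)$ with $\bar w\sim\mathcal N(0,\tau^2I_q)$. By Markov's inequality, $\mathbb P(\|w\|_2>\alpha)\le1/16$.

The contexts are $x_t=(1/2,z_t)$. Let $G_t=\lambda I_q+\sum_{s<t}z_sz_s^\top$. In the plane spanned by two orthogonal eigenvectors of $G_t$ with the smallest eigenvalues, choose $z_t$ such that

$$z_t^\top G_t^{-1}\sum_{s<t}a_sz_s=0,\qquad z_t^\top G_t^{-1}z_t=k. \tag{8}$$

This is possible because the first condition is a single homogeneous linear equation. The choice depends only on past actions.

We check that these contexts are allowed. By (8), $\det G_t=\lambda^q(1+k)^{t-1}$. All eigenvalues of $G_t$ are at least $\lambda$, so the second smallest is at most $\lambda(1+k)^{(t-1)/(q-1)}$. For large $\alpha$ we have $1+k\le\log\alpha$. Since $(\log\alpha)^Q=\alpha$, for $t\le n$ we obtain

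$$\|z_t\|_2^2\le\lambda(1+k)^{Q+1}\le16q\sigma^2\,\frac{\log\alpha}{\alpha}\le\frac34.$$

In world $\zeta$, the posterior of $\bar w$ before round $t$ is Gaussian, with mean $G_t^{-1}\sum_{s<t}z_s(r_s-\zeta a_s/2)$ and covariance $\sigma^2G_t^{-1}$. By (8), the law of $r_t$ given the past and $a_t$ is

$$\mathcal N\Big(\frac{\zeta a_t}2+z_t^\top G_t^{-1}\sum_{s<t}z_sr_s,\ \ \sigma^2(1+k)\Big).$$

The KL divergence between the worlds over $n$ rounds is therefore $n/(2\sigma^2(1+k))\le1/2$. By (7), the average regret in these rounds is at least $n/4$. The event $\|w\|_2>\alpha$ contributes at most $n/16$. Hence some $\zeta$ and some $w$ with $\|w\|_2\le\alpha$ give regret at least $n/8$. □

*Upper bound of Theorem 4.1.* Clipping the noise to $[-(B-1),B-1]$ changes the expected regret of any policy by at most $2$. We may therefore assume that $|r_t-w^\top x_t|\le B$ always. The convex body

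$$\mathcal W_t=\{w':\|w'\|_2\le\alpha+1,\ \ |r_s-x_s^\top w'|\le B+1\text{ for all }s<t\}$$

then contains the unit ball around $w$. Let $m_t$ and $J_t$ be the midpoint and length of the interval $\{x_t^\top w':w'\in\mathcal W_t\}$. Both are known before $a_t$ is chosen.

For $w'$ uniform on $\mathcal W_t$, the density of $x_t^\top w'$ is at most $d_x/J_t$. Indeed, $\mathcal W_t$ contains the two cones joining any section orthogonal to $x_t$ to a minimizer and a maximizer of $x_t^\top w'$. With $J_0=2(B+1)d_x$, it follows that

$$\mathrm{vol}(\mathcal W_{t+1})\le\min\{1,J_0/J_t\}\,\mathrm{vol}(\mathcal W_t).$$

Comparing the initial and final volumes gives

$$\sum_{t\le T}\max\{0,\log(J_t/J_0)\}\le D:=d_x\log(\alpha+1).$$

Take $\alpha$ so large that $D^{1/4}>e$, and split the rounds into three groups:

- those with $J_t\le eJ_0$, of which there are at most $T$;
- those with $eJ_0<J_t\le D^{1/4}J_0$, of which there are at most $\min\{T,D\}$;
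- the rest, of which there are at most $4D/\log D$.

Play arbitrarily in the third group, at total cost at most $8D/\log D$. On each of the first two groups, run a separate copy of BOSE with features $a\otimes x_t$ and feedback $(r_t-m_t)/\bar J$, where $\bar J$ is the group's upper limit on $J_t$. This feedback has parameter $\theta/\bar J$. Its confounder $(w^\top x_t-m_t+\varepsilon_t)/\bar J$ lies in $[-1,1]$ and can be generated before the action.

By Lemma F.3 with $\delta=1/T$, the two groups have expected regret $O(\sqrt T\log^{3/2}T)$ and $O(D^{3/4}\log^{3/2}T)$, respectively. If $T\ge D^2$, the first bound absorbs the second. Otherwise the second is $o(D/\log D)$ as $\alpha\to\infty$. Finally, $D/\log D=(1+o(1))d_xQ$. □

## F HELPER LEMMAS

**Lemma F.1** (Azuma–Hoeffding). *If $X_i$ are martingale differences with $|X_i|\le c_i$ for constants $c_i$, then $\mathbb P(|\sum_iX_i|>\|c\|_2\sqrt{2\Lambda})\le2e^{-\Lambda}$ for every $\Lambda>0$.*

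**Lemma F.2** (Pinsker and Le Cam). *For any probability laws $P$ and $P'$, we have $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$ and $\mathrm{TV}(P,P')\le\sqrt{1-\mathrm{aff}(P,P')^2}$.*

**Lemma F.3** (Krishnamurthy et al., 2018, Theorem 4, with zero noise). *Suppose the rewards are $\langle\theta,z_{t,a_t}\rangle+f_t$, where $\theta$ and the finitely many features $z_{t,a}$ lie in the unit ball of $\mathbb R^d$, and $|f_t|\le1$. An adaptive adversary may choose the features and $f_t$ before $a_t$ is drawn. Then, with probability at least $1-\delta$, BOSE has regret $O(d\sqrt n\log(n/\delta))$ over $n$ rounds.*
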